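# Binomial Tails Are Extremal Away from the Mean for Bounded Trials with Unequal Means, with Confidence Bounds from Kernel Pseudo-Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

Dirichlet distributions with fractional pseudo-counts are used to report confidence bounds for black-box stochastic systems from small data. Their coverage depends on the tails of sums of independent bounded variables whose means are unequal and unknown. Let $S$ be a sum of independent variables with values in $[0,w_i]$, where $w_i\le 1$, and put $W=\sum_i w_i$ and $p=\mathbb{E}S/W$. With $I_p$ denoting the regularized incomplete beta function, we prove
$$\Pr(S\ge t)\le I_p(t,\,W-t+1),\qquad 3/2\le t\le W,$$
in two regimes:

- the right-hand side is at most $10^{-4}$;
- $t$ exceeds the mean by at least $M(1+Wp(1-p))^{1/3}$, where $M$ is an absolute constant.

For unit weights and integer $t$, the bound is the binomial tail and is attained. This solves Hoeffding's extremal problem in both regimes and removes the factor $e$ from Bentkus's inequality there, with no condition on the individual means. As a consequence, Dirichlet bounds formed from kernel pseudo-counts, with a least favorable unit prior, cover the locally averaged performance probabilities. At error levels up to $10^{-4}$, this holds for every system, every non-adaptive design and every sample size.

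## 1 Introduction

A cyber-physical system with random behavior is often assessed by running it at a limited number of inputs and recording how robustly each trajectory meets a requirement. Oura and Ito [1] divide the robustness degree into levels and describe the level probabilities at each input by a Dirichlet distribution. Its parameters are pseudo-counts that borrow evidence from nearby inputs, and its quantiles serve as confidence bounds. Their aim is to avoid overconfidence when data are scarce. Similar counts appear in posterior networks [2], smooth Beta processes [3] and density-informed evidential learning [4].

The analyses in [1, 3, 4] concern convergence of the estimates. They leave open whether a fractional count can be trusted as a real count at a finite sample size. The difficulty is that the runs are made at different inputs. Each has its own unknown success probability, and only a weighted average of these probabilities is being bounded.

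This leads to a classical problem: how large can $\Pr(S\ge t)$ be for a sum of $n$ independent $[0,1]$-valued variables, given only $\mathbb{E}S=np$? For Bernoulli variables and integer $t\ge np+1$, Hoeffding [5] showed that the binomial law is the worst case. His theorem underlies the use of Clopper–Pearson bounds for average success probabilities [6]. For general bounded variables, he obtained an exponential bound [7], and Talagrand [8] found the order of the factor that it misses. Bentkus [9] proved the binomial bound up to a factor $e$, in a form now standard in distribution-free risk control [10]. The bounds of [7] and [9] also hold for martingales, for which the factor cannot be reduced to one.

Vlassis and Thomas [11] recently proved Gaffke's conjecture [12] by a method that does distinguish independence from the martingale property. The resulting confidence intervals are studied in [13]. Their theorem requires a common bound on every individual mean, which a bound on the average does not provide. To our knowledge, the exact binomial bound has not been proved for general bounded variables with a given average mean.

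Our contributions are the following.

1. We prove the exact bound, allowing unequal ranges and non-integer thresholds $t\ge 3/2$, whenever the bound is at most $10^{-4}$ (Theorem 1).
2. We prove it outside a window of width $O(1+\sigma^{2/3})$ above the mean, where $\sigma^2=Wp(1-p)$ (Theorem 2). For large $\sigma$, this window is a vanishing fraction of one standard deviation.
3. We deduce finite-sample coverage of local averages by Dirichlet bounds with kernel pseudo-counts and a least favorable unit prior, for non-adaptive designs. It holds at error levels up to $10^{-4}$, and at each level below $1/2$ once $\sigma$ is large enough (Theorem 3).

The proof rests on a dichotomy. If the summands are roughly alike, we decompose their joint law into laws supported on chains. The idea of inserting variables into chains by means of a likelihood-ratio inequality comes from [11], and we extend it to unequal means by preserving the expected polynomial whose roots are the summands. Otherwise, at a worst case, one summand can be removed at the cost of at most half a unit of weight. The resulting slack supports a maximum principle.

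Section 2 states the problem, and Section 3 defines the bounds. Section 4 contains the theorems and proofs. Section 5 gives an example and shows why restrictions are needed.

**Notations.** We write $a_+=\max\{a,0\}$. The distribution function of $\mathrm{Beta}(a,b)$ at $p$ is $I_p(a,b)$. The standard normal tail and density are $\bar\Phi$ and $\phi$. The symbols $G_a$ and $E_j$ denote unit-scale gamma and exponential variables, independent whenever they occur together.

## 2 Problem setup

A black-box system is run at inputs $x_1,\dots,x_N\in\mathcal X$ and returns independent trajectories $y_i\sim\mathcal S(\cdot\mid x_i)$. The inputs are arbitrary but are chosen before the runs. If they are random, we condition on them. As in [1], a robustness degree $\rho$ and levels $L_1,\dots,L_m$ define
$$\pi_l(x)=\Pr(\rho(y)\in L_l\mid x).$$

Let $k(x,x_i)\in[0,1]$ be weights that may depend on all the inputs but not on the trajectories. Where $W(x)=\sum_i k(x,x_i)$ is positive, define the local average
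$$\bar\pi_l(x)=\frac{1}{W(x)}\sum_{i=1}^N k(x,x_i)\,\pi_l(x_i).$$

**Problem 1.** Given $\varepsilon\in(0,1/2)$, construct Dirichlet lower and upper bounds for $\bar\pi_l(x)$ that each fail with probability at most $\varepsilon$, whatever the system is.

**Remark 1.** Passing from $\bar\pi_l(x)$ to $\pi_l(x)$ requires regularity. If $\pi_l$ has Lipschitz constant $a$, it suffices to widen the bounds by $a\sum_i k(x,x_i)\|x-x_i\|/W(x)$.

## 3 Dirichlet Bounds from Kernel Pseudo-Counts

Define
$$\alpha_l(x)=\sum_{i=1}^N k(x,x_i)\,\mathbf 1\{\rho(y_i)\in L_l\}.$$
These are the kernel density counts considered in [1], with a common kernel scaled to have height at most one. Our results concern these counts, and not those computed from logistic Gaussian processes.

Consider $\mathrm{Dir}(\boldsymbol\alpha(x)+\boldsymbol\alpha_{\rm prior})$ with total prior mass one, as in the example of [1]. Following Walley [14], we place this mass least favorably for each bound. Suppressing $x$, the bounds are:

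- $\pi_{\mathrm L,l}$ is the $\varepsilon$-quantile of $\mathrm{Beta}(\alpha_l,W-\alpha_l+1)$ if $\alpha_l\ge 3/2$, and is $0$ otherwise.
- $\pi_{\mathrm U,l}$ is the $(1-\varepsilon)$-quantile of $\mathrm{Beta}(\alpha_l+1,W-\alpha_l)$ if $W-\alpha_l\ge 3/2$, and is $1$ otherwise.

## 4 Theoretical Analysis

Let $\xi_1,\dots,\xi_n$ be independent with $0\le\xi_i\le w_i\le1$. Put $S=\sum_i\xi_i$ and $W=\sum_iw_i$. For a threshold $0<t\le W$, write
$$\mu=\mathbb ES,\quad \nu=W-\mu,\quad p=\frac{\mu}{W},\quad q=1-p,\quad v=Wpq,\quad s=t-\mu,\quad B=W-t.$$
Define
$$H=I_p(t,B+1),\qquad C=\begin{cases}(\mu/t)^t(\nu/B)^B,&\mu<t,\\ 1,&\mu\ge t,\end{cases}$$
where a factor with exponent zero equals one. The function $H$ increases with $\mu$ and decreases with $t$. Jensen's inequality gives $\mathbb Ee^{zS}\le(q+pe^z)^W$, and hence Hoeffding's bound $\Pr(S\ge t)\le C$.

**Theorem 1.** For $3/2\le t\le W$,
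$$\Pr(S\ge t)\le H+11\,(C-10^{-3})_+^2. \tag{1}$$
In particular, $\Pr(S\ge t)\le H$ if $C\le10^{-3}$, and this condition holds whenever $H\le10^{-4}$.

**Theorem 2.** There is an absolute constant $M$ such that $\Pr(S\ge t)\le H$ whenever $\mu+M(1+v)^{1/3}\le t\le W$.

If all $w_i=1$ and $t$ is an integer, then $H=\Pr(\mathrm{Bin}(n,p)\ge t)$. In both regimes, $H$ is therefore the exact maximum over all independent $[0,1]$-valued variables with total mean $np$.

**Theorem 3.** In the setting of Sections 2 and 3,
$$\Pr\big(\pi_{\mathrm L,l}(x)>\bar\pi_l(x)\big)\le\varepsilon,\qquad \Pr\big(\pi_{\mathrm U,l}(x)<\bar\pi_l(x)\big)\le\varepsilon$$
for every $\varepsilon\le10^{-4}$. For each $\varepsilon<1/2$, the same holds if $W(x)\bar\pi_l(x)(1-\bar\pi_l(x))\ge v_\varepsilon$, where $v_\varepsilon$ depends only on $\varepsilon$.

We first study $H$, then establish the dichotomy, and finally prove the theorems.

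### 4.1 Properties of the beta tail

In this subsection $0<\mu<t\le W$. Put $T=qG_t-pG_{B+1}$, so that $H=\Pr(T\le0)$. Direct integration shows that the density $g$ of $T$ satisfies
$$g(0)=f:=\frac{\Gamma(W)}{\Gamma(t)\Gamma(B+1)}\,p^{t-1}q^{B}=\frac{\partial H}{\partial\mu}, \tag{2}$$
where the derivative is taken at fixed $W$ and $t$. Put
$$\Lambda=s/v,\qquad \lambda=(s-1)/v,$$
and note that $\partial C/\partial\mu=\Lambda C$. For $0<\omega\le1/2$, removing weight $\omega$ from one of the two counts gives
$$H_{q,\omega}=I_p(t-\omega,B+1),\qquad H_{-p,\omega}=I_p(t,B+1-\omega).$$

The monotonicity in the next lemma is a fractional analogue of inequalities of Anderson and Samuels [15].

**Lemma 1.** If $s>1$ and $c\in\{-p,q\}$, then
$$H_{c,\omega}\le H+\frac f\lambda\big((1+c\lambda)^\omega-1\big). \tag{3}$$
For fixed $s\ge1$, $H$ is nondecreasing in each of $\mu>0$ and $\nu\ge s$. In particular, $H\ge(\mu/t)^t$ if $s\ge1$.

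*Proof.* Let $s>1$. Both gamma shapes are at least one, so $g$ is log-concave. By (2) with $B$ increased by one, the density of $T-pE_1$ at zero is $f\nu/(B+1)=f/(1-p\lambda)$. Equivalently,
$$\int_0^\infty\big(g(r)-fe^{\lambda r}\big)e^{-r/p}\,dr=0. \tag{4}$$
The concave function $\log(g(r)/f)-\lambda r$ thus vanishes at $0$ and at some $r_0>0$. Hence $g(r)\ge fe^{\lambda r}$ on $[0,r_0]$, and $g(r)\le fe^{\lambda r}$ elsewhere.

Let $\mathfrak m(du)=\omega\,u^{-\omega-1}e^{-u}du/\Gamma(1-\omega)$ on $(0,\infty)$. For $\operatorname{Re}z>-1$,
$$(1+z)^\omega-1=\int(1-e^{-zu})\,\mathfrak m(du).$$
Removing $cG_\omega$ from $T$ multiplies its characteristic function at $z$ by $(1-icz)^\omega$. Comparing transforms gives
$$H_{c,\omega}-H=\int\Big(\int_{-cu}^0g(r)\,dr\Big)\mathfrak m(du). \tag{5}$$

We claim that replacing $g(r)$ by $fe^{\lambda r}$ does not decrease (5). For $c=q$, this is immediate. For $c=-p$, the right side is $-\int_0^\infty g(r)\,\mathfrak m([r/p,\infty))\,dr$. The function $e^u\mathfrak m([u,\infty))$ is decreasing, so the claim follows from (4) and the sign pattern above. Evaluating the new integral gives (3).

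Letting $\omega\downarrow0$ in (3) gives $\partial_aI_p(a,b)\ge-qf$ and $\partial_bI_p(a,b)\ge pf$ at $(a,b)=(t,B+1)$. At fixed $s$, we have $H=I_{\mu/(\mu+\nu)}(\mu+s,\nu-s+1)$. Its derivatives in $\mu$ and $\nu$ are $\partial_aI+qf$ and $\partial_bI-pf$, both nonnegative. At $\nu=s$, it equals $(\mu/t)^t$. The case $s=1$ follows by continuity. ∎

Part (b) of the next lemma is of the type proved in [16, 17]. We include a proof for real parameters. From now on, $C_0=10^{-3}$.

**Lemma 2.**

(a) $f\ge\Lambda H$.

(b) $H\ge\bar\Phi\big(\sqrt{2\log(1/C)}\big)$. If $s<v$, then $2\log(1/C)\le s^2/(v-s)$.

(c) $C\min\{C,C_0\}\le H/100$.

*Proof.* By continuity, assume $B>0$. Put $\hat p=t/W$ and $\mathcal C(r)=(r/\hat p)^t((1-r)/(1-\hat p))^B$. The density $\beta$ of $U\sim\mathrm{Beta}(t,B+1)$ satisfies
$$\frac{\beta(r)}{\mathcal C'(r)}\propto\frac{1-r}{\hat p-r}.$$
This ratio increases on $(0,\hat p)$. Thus $H\le\mathcal C(p)\beta(p)/\mathcal C'(p)=f/\Lambda$, proving (a).

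Let $\zeta(r)=\operatorname{sgn}(\hat p-r)\sqrt{-2\log\mathcal C(r)}$, a decreasing bijection from $(0,1)$ to $\mathbb R$. With $r_u=(1-u)r+u\hat p$, Taylor's formula gives
$$\zeta(r)^2=2W(\hat p-r)^2\int_0^1\frac{(1-u)\,du}{r_u(1-r_u)}. \tag{6}$$
At $\zeta(r)$, the density of $\zeta(U)$ divided by $\phi$ is proportional to $(1-r)\zeta(r)/(\hat p-r)$. By (6), this decreases in $r$, because both $(1-r)/r_u$ and $(1-r)/(1-r_u)$ do. Hence $\zeta(U)$ is stochastically larger than a standard normal variable. This proves the first part of (b). The second follows from (6) at $r=p$, where $Wr_u(1-r_u)\ge v-s$.

At $z_0=\sqrt{2\log1000}$, the inequality $\bar\Phi(z)\ge z\phi(z)/(1+z^2)$ gives $\bar\Phi(z_0)>10^{-4}$. The function $e^{z^2/2}\bar\Phi(z)$ decreases, and $e^{z^2}\bar\Phi(z)$ increases for $z\ge1$. Thus (b) gives $H\ge C/10$ when $C\ge C_0$, and $H\ge100C^2$ when $C\le C_0$. This is (c). ∎

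The next lemma handles small thresholds.

**Lemma 3.** Put $\kappa=\mu/t$.

(a) If $1\le t\le3/2$ and $\kappa\le1/4$, then $\Pr(S\ge t)\le\kappa^t$.

(b) If $2\mu\le t-1$, then $f\ge\kappa^{t-1}$.

*Proof.* (a) Write $t=1+\delta$ and $F=\Pr(S\ge t)$. For $\delta=0$, use Markov's inequality. Otherwise, independence gives
$$tF\le\sum_i\mathbb E[\xi_i;S\ge t]\le\sum_i\mathbb E\xi_i\,\Pr(S-\xi_i\ge\delta)\le\mu\Pr(S\ge\delta).$$
Also $\delta\Pr(S\ge\delta)+F\le\mu$. Together these give $F\le t\kappa^2/(\kappa+\delta)$. It remains to check $(1+\delta)\kappa^{1-\delta}\le\kappa+\delta$. The left side is convex in $\delta$, and the inequality holds at $\delta=0$ and $\delta=1/2$.

(b) Equality holds at $W=t$. Fix $t$ and $\mu$, and put $b=B+1\le\nu$. The digamma function satisfies $\psi'(u)\ge1/u+1/(2u^2)$. Therefore
$$\frac{\partial\log f}{\partial W}=\psi(W)-\psi(b)+\log q-\frac{s-q}\nu\ge\log\frac\nu b+\frac{t-1}{2bW}-\frac{s-q}\nu.$$
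Since $\log(\nu/b)\ge(s-1)/\nu$, this is at least $(t-1)/(2bW)-\mu/(\nu W)\ge0$. ∎

### 4.2 Chain decomposition with unequal means

Let $\mathbf a$ be a finite multiset of nonzero real numbers, called *knots*, and let $\boldsymbol\eta$ be a finite multiset of real *roots*. The pair is *admissible* if each root is at least every negative knot and at most every positive knot. Consider the rational function
$$\frac{\prod_{\eta\in\boldsymbol\eta}(z-\eta)}{\prod_{a\in\mathbf a}(z-a)}.$$

- If $|\mathbf a|=|\boldsymbol\eta|+1$, let $K(\mathbf a;\boldsymbol\eta)$ be the sum of its residues at negative poles.
- If $|\mathbf a|=|\boldsymbol\eta|+2$, let $D(\mathbf a;\boldsymbol\eta)$ be the sum of its residues at positive poles. This is also minus the sum at negative poles.

Commas in the arguments denote adjoining elements. For $|\mathbf a|=|\boldsymbol\eta|$, the definitions give
$$K(\mathbf a,u;\boldsymbol\eta)-K(\mathbf a,u';\boldsymbol\eta)=(u'-u)D(\mathbf a,u,u';\boldsymbol\eta). \tag{7}$$

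**Lemma 4.** Suppose that all pairs below are admissible.

(a) We have $0\le K\le1$ and $D\ge0$. Moreover, $D>0$ if knots of both signs occur and no root is a knot.

(b) If all roots equal $\eta$, which lies strictly between the negative and positive knots, then $K=\Pr(\sum_j(a_j-\eta)E_j\le0)$.

(c) Let $|\mathbf a|=|\boldsymbol\eta|$ and $\ell,\ell'<0<h,h'$. With the roots suppressed,
$$D(\mathbf a,\ell',\ell)\,D(\mathbf a,h',h)\le D(\mathbf a,\ell',h)\,D(\mathbf a,h',\ell).$$

*Proof.* For $\ell\le\eta\le h$ and $\chi=(\eta-\ell)/(h-\ell)$,
$$\frac{z-\eta}{(z-\ell)(z-h)}=\frac\chi{z-\ell}+\frac{1-\chi}{z-h}.$$
This identity describes a version of the gladiator game of [18]. Put the negative and positive knots in two queues. At each step, use one root and let the two front knots compete. The negative knot survives with probability $\chi$, and the loser is deleted.

Then $K$ is the probability that the positive queue is exhausted. Similarly, $D$ is the probability that one knot remains in each queue when all roots are used, divided by the distance between those two knots. This proves (a). Part (b) follows from the lack of memory of exponential variables.

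For (c), list the negative knots of $\mathbf a$ as $\ell_1,\dots,\ell_r$ and the positive ones as $h_1,\dots,h_j$. Put $\ell_0=\ell'$, $h_0=h'$, $\ell_{r+1}=\ell$ and $h_{j+1}=h$, and pad the queues with further copies of $\ell$ and $h$. Start from $(\ell_0,h_1)$ or from $(\ell_1,h_0)$.

The index of the front negative knot follows the same time-dependent Markov chain in both cases, started at $0$ or at $1$. Let $Q$ be its transition matrix over $r+j$ steps. Then
$$D(\mathbf a,\ell',\ell)=\frac{Q_{0,r+1}}{h_j-\ell},\qquad D(\mathbf a,h',\ell)=\frac{Q_{1,r+1}}{h_j-\ell},$$
$$D(\mathbf a,\ell',h)=\frac{Q_{0,r}}{h-\ell_r},\qquad D(\mathbf a,h',h)=\frac{Q_{1,r}}{h-\ell_r}.$$
The matrix $Q$ is a product of nonnegative bidiagonal matrices. Its $2\times2$ minors are nonnegative by the Cauchy–Binet formula, which proves (c). ∎

Let $V_i\in\{\ell_i,h_i\}$ be independent, with $\ell_i<0<h_i$ and means $\eta_i$. Assume
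$$\ell_j<\eta_i<h_j\qquad\text{for all }i,j. \tag{8}$$
Given an ordering of the variables, relabel them $1,\dots,n$ in that order. Put
$$\mathbf a^j=(h_1,\dots,h_j,\ell_{j+1},\dots,\ell_n),\qquad \mathbf e^j=(h_1,\dots,h_j,\ell_j,\dots,\ell_n).$$
The *chain law* of the ordering is the law of $\mathbf a^J$, where $J\in\{0,\dots,n\}$ satisfies
$$\Pr(J\ge j)=K(\mathbf e^j;\boldsymbol\eta),\qquad 1\le j\le n.$$
These numbers lie in $[0,1]$ and are nonincreasing, by (7) and Lemma 4(a).

**Lemma 5.** Under (8), the law of $(V_1,\dots,V_n)$ is a mixture of chain laws.

*Proof.* For a fixed ordering, let $P_j$ be the monic polynomial with roots $\mathbf a^j$. For a polynomial $P$ of degree at most $n$, let $\mathcal L_j(P)$ be the sum of the residues of $P(z)/\prod_{a\in\mathbf e^j}(z-a)$ at negative poles. Let $\mathcal L_0(P)$ be its coefficient of $z^n$.

Cancelling common factors shows that $\mathcal L_j(P_i)=\mathbf 1\{i\ge j\}$. Hence $P_0,\dots,P_n$ form a basis, and
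$$\mathbb E P_J(z)=\prod_i(z-\eta_i), \tag{9}$$
because all the $\mathcal L_j$ agree on the two sides.

The lemma is immediate for one variable. For the induction step, it suffices to decompose the product of a chain law and one new variable $V\in\{\ell,h\}$, with mean $\zeta$ and $\theta=\Pr(V=h)$. Put
$$D_j^-=D(\mathbf e^j,\ell;\boldsymbol\eta),\qquad D_j^+=D(\mathbf e^j,h;\boldsymbol\eta).$$
Both are positive. Lemma 4(c), with $\mathbf a=\mathbf a^j$, $\ell'=\ell_j$ and $h'=h_{j+1}$, shows that $D_j^-/D_j^+$ is nondecreasing. We can therefore insert $V$ at a random position in the ordering, so that it precedes variable $j$ with probability
$$\frac{\theta D_j^-}{\theta D_j^-+(1-\theta)D_j^+}.$$

Under the new chain law, the probability that variable $j$ is high is
$$K(\mathbf e^j,h;\boldsymbol\eta,\zeta)=K(\mathbf e^j;\boldsymbol\eta)-(1-\theta)(h-\ell)D_j^+$$
if $V$ precedes it, and
$$K(\mathbf e^j,\ell;\boldsymbol\eta,\zeta)=K(\mathbf e^j;\boldsymbol\eta)+\theta(h-\ell)D_j^-$$
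otherwise. The corrections average to zero. Thus the mixture and the product law have the same marginal on the old variables.

By (9), they also have the same expected polynomial. If $\delta_j$ is the difference of their masses at $(\mathbf a^j,h)$, it follows that $(\ell-h)\sum_j\delta_jP_j=0$. All $\delta_j$ vanish, so the two laws coincide. ∎

### 4.3 The dichotomy

Every bounded law is a mixture of laws with the same mean and at most two atoms. It therefore suffices to prove Theorems 1 and 2 for *systems*
$$S=u_1+\sum_{i=1}^nw_iZ_i,\qquad W=u_0+u_1+\sum_{i=1}^nw_i,$$
where $u_0,u_1\ge0$, $0<w_i\le1$, and the $Z_i\sim\mathrm{Bernoulli}(\theta_i)$ are independent. Indeed, a variable with values $a<a'$ in $[0,w]$ contributes $a$ to $u_1$, contributes $w-a'$ to $u_0$, and has Bernoulli weight $a'-a$.

Write $F=\Pr(S\ge t)$. For $0<p<1$, define
$$\omega_i=w_i\min\{\theta_i/p,\ (1-\theta_i)/q\}\le w_i.$$
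We call the system *balanced* if all $\omega_i>1/2$.

**Lemma 6.** If a system is balanced and $s\ge1+2\mu/t$, then $F\le H$.

*Proof.* **Step 1: reduction to one value of $K$.** Put $V_i=w_i(Z_i-p)$. Its mean $\eta_i$ equals $-p(w_i-\omega_i)$ or $q(w_i-\omega_i)$, so it lies in $(-p/2,q/2)$. Since all $w_j>1/2$, condition (8) holds.

Assume $F>0$. Since $u_1\le\mu<t$, Lemma 5 gives an ordering and an index $j\ge1$ with
$$F\le K(\mathbf e^j;\boldsymbol\eta),\qquad u_1+w_1+\dots+w_j\ge t.$$
Raising $t$ to this last sum preserves the hypothesis and lowers $H$. We may thus assume equality when bounding $K$.

Lower the knot $-pw_j$ to $-p$. By (7), this does not decrease $K$. We obtain an admissible pair whose knots lie in $[-p,q]$ and include $-p$, with
$$\sum_{a>0}a\le qt,\qquad \sum_{a<0}|a|\le p(B+1),\qquad \sum a-\sum\eta=s-p. \tag{10}$$
We show that every such pair satisfies $K\le H$, by induction on its number of knots. There must be a positive knot, since otherwise $\sum a-\sum\eta\le-p$.

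**Step 2: equalizing the roots.** We use the exchange argument of [5]. Maximize $K$ over roots with the given sum that lie between the largest negative and the smallest positive knot. Among the maximizers, choose one with the largest sum of squares.

If a root is at an endpoint, cancel it with the corresponding knot. Either no negative knot remains and $K=0$, or the induction hypothesis applies.

Otherwise, all roots are equal. To see this, note that with the sum of two roots fixed, $K$ is affine in their product. If two interior roots differed, the slope would be zero, and moving them apart would increase the sum of squares.

Let $\eta$ be the common root. Put $p'=p+\eta$, $q'=q-\eta$, and
$$t'=\sum_{a>0}\frac{a-\eta}{q'},\qquad B'+1=\sum_{a<0}\frac{\eta-a}{p'}.$$
The knot $-p$ ensures $B'\ge0$. Set $\mu'=p'(t'+B')$ and $\nu'=q'(t'+B')$. The last equation in (10) gives $t'-\mu'=s$.

If $\eta\ge0$, then $(a-\eta)/q'\le a/q$ for positive knots. Thus $t'\le t$, so $\mu'\le\mu$ and $\nu'=\mu'q'/p'\le\nu$. If $\eta<0$, the negative knots similarly give $B'\le B$, so $\nu'\le\nu$ and $\mu'=\nu'p'/q'\le\mu$. In either case, Lemma 1 gives
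$$I_{p'}(t',B'+1)\le H. \tag{11}$$
Also $p'\le\mu'/(\mu'+s)\le\mu/t$, so $s\ge1+2p'$.

**Step 3: passing to fractional counts.** By Lemma 4(b), $K$ is the probability that a sum of independent terms $crE_j$ is nonpositive, where $c\in\{-p',q'\}$ and $0<r\le1$. The sum has mean $s-p'$, and one of its terms has $c=-p'$ and $r=1$.

Replace the terms with $r<1$ by $cG_r$, one at a time. We claim that the probability never decreases. Its final value is $I_{p'}(t',B'+1)$, so the claim and (11) finish the proof.

Let $Y$ be the sum of the other terms, and put $\varphi(u)=\Pr(Y+uE_0\le0)$. We may write $G_r=UE_0$, where $U\sim\mathrm{Beta}(r,1-r)$ is independent of $E_0$ and has mean $r$. It suffices to show that $\varphi(cr')$ lies above the tangent to $\varphi$ at $cr$, for all $r'\in(0,1)$.

Taking divided differences of the characteristic function $(1-izu)^{-1}$ shows that the second divided difference $\varphi[cr,cr,cr']$ equals $\gamma'(0)$. Here $\gamma$ is the density of
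$$Y^*=Y+crE_0+crE_1+cr'E_2.$$
Write $Y^*=\sum_jc_jG_{r_j}$, where all $c_j\le q'$. The total shape is at least four, so $\gamma$ is continuously differentiable. After terms of equal scale are merged, at most one shape is below one. Thus $\gamma$ is the convolution of a unimodal density with log-concave densities, and is unimodal [19].

We locate its mode, in the spirit of the comparisons in [20]. Let $\gamma_j$ be the density of $Y^*$ plus $c_j$ times a new exponential variable. Characteristic functions give
$$u\gamma(u)=\sum_jr_jc_j\gamma_j(u),\qquad c_j\gamma_j'=\gamma-\gamma_j.$$
At a global maximizer $u^*$ of $\gamma$, put $d_j=\gamma(u^*)-\gamma_j(u^*)\ge0$. Differentiating the first identity gives $\sum_jr_jd_j=\gamma(u^*)$. Consequently,
$$(\mathbb EY^*-u^*)\gamma(u^*)=\sum_jr_jc_jd_j\le q'\gamma(u^*).$$
Since $\mathbb EY^*\ge s-3p'$, we obtain $u^*\ge s-1-2p'\ge0$. Hence $\gamma'(0)\ge0$, as required. ∎

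Unbalanced systems are handled through first-order conditions, a standard tool in such extremal problems [21].

**Lemma 7.** Fix $u_0,u_1$, the weights and $t$, and let $\Psi$ be a function of $\mu$. Suppose that $F-\Psi(\mu)$ has a positive local maximum at $\theta\in(0,1)^n$. Suppose also that at this point $\Psi$ is differentiable, $\Psi\ge H$, and $s\ge1+2\mu/t$.

Then there are $c\in\{-p,q\}$, $\omega\in(0,1/2]$ and a system with $n-1$ Bernoulli terms, total weight $W-\omega$ and the same $p$, whose tail probability satisfies
$$F^*>\Psi(\mu)+c\omega\,\Psi'(\mu). \tag{12}$$
Its threshold is $t$ if $c=-p$, and $t-\omega$ if $c=q$.

*Proof.* By Lemma 6, some $\omega=\omega_i$ is at most $1/2$. If $\theta_i\le p$, change $\theta_i$ to $0$ and put $c=-p$. Otherwise, change it to $1$ and put $c=q$. In both cases, the mean changes by $c\omega$.

The probability $F$ is affine in $\theta_i$, with slope $w_i\Psi'(\mu)$ at the local maximum. Its new value is therefore $F+c\omega\Psi'(\mu)$. The $i$-th term is now deterministic. Delete weight $\omega$ from it, and lower the threshold by $\omega$ if $c=q$. This leaves the probability unchanged and makes the mean $p(W-\omega)$. ∎

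### 4.4 Proof of Theorem 1

Put $\Psi=H+11(C-C_0)_+^2$. Suppose (1) fails, and take a counterexample with the fewest Bernoulli terms. Maximize $F-\Psi$ over $\theta\in[0,1]^n$. The maximum is positive, and by minimality it is attained in the interior.

**Step 1: location of the maximum.** From $\Psi<F\le C$, we obtain $0<\mu<t$ and
$$H<C-11(C-C_0)_+^2\le C_0+\frac1{44}<\frac1{40}.$$
If $s\le1$, monotonicity in $\mu$ and Lemma 1 would give $H\ge(1-1/t)^t\ge3^{-3/2}$. Thus $s>1$. With $\kappa=\mu/t$, Lemma 1 gives
$$\kappa^t\le H<\frac1{40},\qquad s>t(1-40^{-1/t})>1.37. \tag{13}$$
For $t\ge3/2$,
$$t\log\frac{t+2}{t-1}\le\frac{3t}{\sqrt{(t+2)(t-1)}}<3.5<\log40.$$
Hence $\kappa\le(t-1)/(t+2)$, which is equivalent to $s\ge1+2\mu/t$. Lemma 7 applies, and it remains to contradict (12).

**Step 2: the new threshold is at least $3/2$.** Put
$$R=\sqrt{1+2\omega c\Lambda},\qquad R_0=\sqrt{1+2\omega c\lambda}.$$
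We will use $(1+u)^\omega\le\sqrt{1+2\omega u}$ for $u\ge-1$.

We have $C=\min_{p\le r\le1}(p/r)^t(q/(1-r))^B$. Using $r=t/W$ in this formula for the new system bounds its value of $C$ by $C(1+c\Lambda)^\omega\le RC$. Minimality therefore gives
$$F^*\le H_{c,\omega}+11(RC-C_0)_+^2. \tag{14}$$
If the new threshold exceeds the new total weight, then $F^*=0$ and (14) still holds.

By (3), we have $H_{c,\omega}\le H+f(R_0-1)/\lambda$. Moreover,
$$R_0-1=\omega c\lambda-\tfrac12(R_0-1)^2,\qquad R_0-1=\frac\lambda\Lambda\,\frac{1+R}{1+R_0}\,(R-1).$$
With Lemma 2(a), these give
$$H_{c,\omega}\le H+c\omega f-\frac H2\Big(1-\frac1s\Big)\Big(\frac{1+R}{1+R_0}\Big)^2(R-1)^2. \tag{15}$$

For the correction term,
$$(RC-C_0)_+^2\le(C-C_0)_+^2+2c\omega\Lambda C(C-C_0)_++C\min\{C,C_0\}(R-1)^2. \tag{16}$$
If $C\ge C_0$, the right side equals $(RC-C_0)^2$. If $C<C_0$, use $(RC-C_0)_+\le C|R-1|$.

Thus (14)–(16) contradict (12), provided
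$$\frac{22\,C\min\{C,C_0\}}H\le\Big(1-\frac1s\Big)\Big(\frac{1+R}{1+R_0}\Big)^2. \tag{17}$$
By Lemma 2(c) and $H\ge\kappa^t$, the left side is at most
$$\min\{0.22,\ 0.022(1+s/B)^B\}.$$

If $c=q$, then $R\ge R_0$, and the right side of (17) exceeds $0.27$ by (13).

If $c=-p$, then $R^2\ge B/\nu$ and $R_0^2\le R^2+1/\nu$. Since $\nu=B+s$,
$$\frac{1+R_0}{1+R}\le1+\frac{\sqrt{B+1}-\sqrt B}{\sqrt{B+s}+\sqrt B}.$$
This is at most $1.164$ if $B\ge1$, and at most $1+s^{-1/2}$ in all cases. The right side of (17) is correspondingly at least $0.73(1-1/s)$ and $(\sqrt s-1)/(\sqrt s+1)$. Using $s>1.37$, we obtain the following bounds.

| Case | Left side of (17) | Right side of (17) |
|---|---|---|
| $B\ge1,\ s\ge3/2$ | $\le0.22$ | $>0.24$ |
| $B\ge1,\ s<3/2$ | $\le0.022e^s<0.1$ | $>0.19$ |
| $B<1,\ s\ge5/2$ | $\le0.22$ | $>0.225$ |
| $B<1,\ s<5/2$ | $\le0.022(1+s)<0.077$ | $>0.078$ |

This proves (17).

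**Step 3: the new threshold is below $3/2$.** Now $c=q$ and $t<2$, so $\kappa<40^{-1/2}<0.16$. The new threshold lies in $[1,3/2)$. The new ratio of mean to threshold is at most $3\kappa/2<1/4$.

Put $\delta=q\omega\le1/2$. By Lemma 3(a), and because $(1-a/u)^u$ increases in $u>a$,
$$F^*\le\Big(\frac{\mu-p\omega}{t-\omega}\Big)^{t-\omega}\le\Big(\frac\mu{t-\delta}\Big)^{t-\delta}\le\kappa^t(e/\kappa)^\delta.$$
For $\kappa\le0.16$, we have $\sqrt{e/\kappa}\le1+1/(2\kappa)$. Convexity in $\delta$ then gives $(e/\kappa)^\delta\le1+\delta/\kappa$.

Finally, $2\mu<0.32t\le t-1$, so Lemma 3(b) yields
$$F^*\le\kappa^t+\delta\kappa^{t-1}\le H+\delta f\le\Psi+\delta\Psi'.$$
This again contradicts (12), and (1) is proved.

By Lemma 2(b), $H\ge1/2$ when $\mu\ge t$. The last assertion of the theorem therefore follows from Lemma 2(c). ∎

### 4.5 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* All constants in this proof are absolute.

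**Step 1: the remaining range.** The variable $T$ has mean $s-p$ and variance at most $v+s+1$. If $H>10^{-4}$, Chebyshev's inequality gives, for all $s$ above a sufficiently large constant $s_0$,
$$s\le c_1\sqrt v,\qquad s\le v/2,\qquad f\ge c_2/\sqrt v. \tag{18}$$
For the last inequality, at least half of the mass $H$ lies in an interval $[-c_3\sqrt v,0]$. The proof of Lemma 1 shows that $g\le f$ there.

**Step 2: a preliminary bound.** We claim that, after enlarging $s_0$,
$$F\le H+A/\sqrt{1+v}\qquad(s\ge s_0) \tag{19}$$
for some constant $A$. By Theorem 1, we may assume $H>10^{-4}$. Concavity gives $\tau^2:=\operatorname{Var}S\le v$. If $\tau\le s/100$, then $F\le10^{-4}<H$ by Chebyshev's inequality.

Otherwise, the Berry–Esseen inequality with constant one [22] gives
$$F\le\bar\Phi(s/\tau)+1/\tau,$$
since the sum of the third absolute central moments is at most $\tau^2$. If $s_0\phi(100)\ge1$, the function $u\mapsto\bar\Phi(su)+u$ decreases on $[0,100/s]$. Hence $F\le\bar\Phi(s/\sqrt v)+1/\sqrt v$.

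Lemma 2(b) and (18) give $H\ge\bar\Phi(s/\sqrt v)-O(v^{-1/2})$. This proves (19).

**Step 3: removing the error term.** For a large constant $M_0$, put
$$\mathcal R(v)=M_0(1+v)^{1/3},\qquad \Theta(s,v)=\frac A{\sqrt{1+v}}\Big(2-\frac s{\mathcal R(v)}\Big)_+^2.$$
We show that $F\le H+\Theta$ whenever $s\ge\mathcal R(v)/2$. The theorem then follows with $M=2M_0$.

Take a counterexample with the fewest Bernoulli terms. Maximize $F-H-\Theta$ over the compact set of $\theta\in[0,1]^n$ with $s\ge\mathcal R(v)/2$. At the maximum, (19) gives $s>\mathcal R(v)$, Theorem 1 gives $H>10^{-4}$, and minimality gives $\theta\in(0,1)^n$.

Thus (18) holds, and Lemma 7 applies to $\Psi=H+\Theta$. The new system has
$$s^*=s-c\omega,\qquad v^*=v-\omega pq.$$
It satisfies $s^*\ge\mathcal R(v^*)/2$. Its threshold is at most its total weight, because $B\ge v-s\ge1$. By minimality,
$$F^*\le H_{c,\omega}+\Theta(s^*,v^*).$$

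For $|u|\le1$ and $\omega\le1/2$, we have $(1+u)^\omega\le1+\omega u-\omega u^2/16$. Hence (3) and (18) give
$$H_{c,\omega}\le H+c\omega f-c_4\,\omega c^2\,\mathcal R(v)\,v^{-3/2}. \tag{20}$$

At fixed $W$ and $t$, we have $\partial_\mu\Theta=-\Theta_s+(q-p)\Theta_v$. For both values of $c$, we also have $pq+c(q-p)=c^2$.

On the segment from $(s,v)$ to $(s^*,v^*)$, we have $\Theta_v=O(v^{-3/2})$, and $\nabla\Theta$ has Lipschitz constant $O(v^{-1/2}\mathcal R(v)^{-2})$. These bounds are uniform in $M_0$, because $\mathcal R(v)<s\le v/2$. The segment has length at most $2\omega|c|$. Therefore
$$\Theta(s^*,v^*)\le\Theta+c\omega\,\partial_\mu\Theta+c_5\,\omega c^2\big(v^{-3/2}+v^{-1/2}\mathcal R(v)^{-2}\big).$$
The ratio of this error to the gain in (20) is at most $(c_5/c_4)(M_0^{-1}+M_0^{-3})$. For large $M_0$, this contradicts (12). ∎

*Proof of Theorem 3.* Take $w_i=k(x,x_i)$ and $S=\alpha_l(x)$, so that $p=\bar\pi_l(x)$. Let $t^*$ be the smallest $t\in[3/2,W]$ with $I_p(t,W-t+1)\le\varepsilon$. If there is none, the lower bound cannot fail. Otherwise, its failure implies $S\ge t^*$. For $\varepsilon\le10^{-4}$, Theorem 1 bounds the probability of this event by $\varepsilon$.

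For any $\varepsilon<1/2$, Lemma 2(b) gives
$$t^*-\mu\ge\min\big\{v/2,\ \bar\Phi^{-1}(\varepsilon)\sqrt{v/2}\big\}.$$
Theorem 2 therefore applies once $v$ is large enough in terms of $\varepsilon$. For the upper bound, apply the same argument to $W-\alpha_l(x)$. ∎

## 5 Example

### 5.1 Setup

The path-planning problem of [1] has three robustness levels and an input region divided into 400 cells. Suppose we want lower and upper bounds for all three local averages at every cell center, with simultaneous confidence $95\%$. By the union bound, it suffices to take $\varepsilon=0.05/2400<10^{-4}$.

### 5.2 Result

Theorem 3 validates all these bounds, conditionally on the sampled inputs and for any number of runs. It makes no assumption on the robot's dynamics beyond independence of the runs.

For a numerical illustration, take $W=50$, a violation pseudo-count of $1$, and $\varepsilon=10^{-4}$. The upper bound solves
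$$(1-u)^{49}(1+49u)=10^{-4}$$
and is about $0.211$. Hoeffding's inequality gives about $0.227$. The first value is the Clopper–Pearson bound for one failure in 50 identical trials. It remains valid when the count comes from, for example, two violations of weight $1/2$ at different inputs.

Three examples show why some restrictions are needed.

- **Distance from the mean.** A deterministic sum has $\Pr(S\ge\mu)=1>H$ when $0<\mu<W$.
- **A threshold above one.** With $n\ge2$ unit weights and $t=1$, put all the mean $\mu\in(0,1)$ on one Bernoulli variable. Its tail probability is $\mu>1-(1-\mu/n)^n=H$, however small $\mu$ is.
- **Kernel height at most one.** If identical nondegenerate trials each receive weight $w>1$, the failure probability of either bound tends to $\bar\Phi(\bar\Phi^{-1}(\varepsilon)/\sqrt w)>\varepsilon$. A kernel normalized as a density can have height above one.

## 6 Conclusion

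For independent bounded variables with a given total mean, we proved the beta tail bound in two regimes: when $t\ge3/2$ and the bound is at most $10^{-4}$, and when the deviation is at least $M(1+v)^{1/3}$. For unit weights and integer thresholds, it is the exact worst case. For non-adaptive designs, it shows that kernel pseudo-counts support confidence statements about local averages without any model of the system.

The constant $10^{-4}$ is not optimized, and our proof gives a very large $M$. We have not determined whether the binomial bound holds for every integer $t\ge np+1$. Adaptively chosen inputs are also outside our results.

## References

[1] R. Oura and Y. Ito. Dirichlet logistic Gaussian processes for evaluation of black-box stochastic systems under complex requirements. arXiv:2408.02908, 2024.

[2] B. Charpentier, D. Zügner and S. Günnemann. Posterior network: Uncertainty estimation without OOD samples via density-based pseudo-counts. *NeurIPS*, 2020.

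[3] P. Rolland, A. Kavis, A. Immer, A. Singla and V. Cevher. Efficient learning of smooth probability functions from Bernoulli tests with guarantees. *ICML*, 2019.

[4] P. Carlotti, N. Gligić and A. Farahi. Density-informed pseudo-counts for calibrated evidential deep learning. arXiv:2602.01477, 2026.

[5] W. Hoeffding. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 27, 1956.

[6] L. Mattner and C. Tasto. Confidence intervals for average success probabilities. *Probab. Math. Statist.* 35, 2015.

[7] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[8] M. Talagrand. The missing factor in Hoeffding's inequalities. *Ann. Inst. H. Poincaré Probab. Statist.* 31, 1995.

[9] V. Bentkus. On Hoeffding's inequalities. *Ann. Probab.* 32, 2004.

[10] S. Bates, A. Angelopoulos, L. Lei, J. Malik and M. I. Jordan. Distribution-free, risk-controlling prediction sets. *J. ACM* 68, 2021.

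[11] N. Vlassis and P. S. Thomas. An exact distribution-free test for means of nonnegative random variables. Preprint, 2026.

[12] N. Gaffke. Three test statistics for a nonparametric one-sided hypothesis on the mean of a nonnegative variable. *Math. Methods Statist.* 14, 2005.

[13] J. Ming, A. Ramdas, Y. Shen, R. Wang and I. Waudby-Smith. A triply efficient finite-sample confidence interval for bounded means. arXiv:2607.18661, 2026.

[14] P. Walley. Inferences from multinomial data: Learning about a bag of marbles. *J. Roy. Statist. Soc. B* 58, 1996.

[15] T. W. Anderson and S. M. Samuels. Some inequalities among binomial and Poisson probabilities. *Proc. Fifth Berkeley Symposium*, 1967.

[16] D. Alfers and H. Dinges. A normal approximation for beta and gamma tail probabilities. *Z. Wahrsch. Verw. Gebiete* 65, 1984.

[17] A. M. Zubkov and A. A. Serov. A complete proof of universal inequalities for the distribution function of the binomial law. *Theory Probab. Appl.* 57, 2013.

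[18] K. S. Kaminsky, E. M. Luks and P. I. Nelson. Strategy, nontransitive dominance and the exponential distribution. *Austral. J. Statist.* 26, 1984.

[19] I. A. Ibragimov. On the composition of unimodal distributions. *Theory Probab. Appl.* 1, 1956.

[20] M. E. Bock, P. Diaconis, F. W. Huffer and M. D. Perlman. Inequalities for linear combinations of gamma random variables. *Canad. J. Statist.* 15, 1987.

[21] S. M. Samuels. On a Chebyshev-type inequality for sums of independent random variables. *Ann. Math. Statist.* 37, 1966.

[22] I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Dokl. Math.* 82, 2010.
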